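# On the Exact Depth of Shuffling Networks: a Coupled Walk Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching network shuffles $N$ cards by passing them through layers of disjoint switches, each of which exchanges two cards according to a fair coin. Counting coin outcomes shows that a nearly uniform shuffle needs more than $2\log_2(N/e)$ layers and at least $\log_2N!-O(1)$ switches. We prove that, for every fixed error, $\lceil 2\log_2(N/e)+o(1)\rceil$ layers and $\log_2N!+o(N)$ switches suffice simultaneously. This determines the minimum depth exactly for almost all $N$. For large $N=2^d$ it equals $2d-2$, one less than the depth of the Beneš network. We also show that randomly wired networks mix the whole deck at depth $2\log_2N+O(1)$, but fail at the optimal depth. The proofs treat two runs of a network as two randomly masked semiautomata reading one word, and estimate the probability that they agree on every state.

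## 1 Introduction

We ask how shallow a network of fair switches can be if its output is to be a nearly uniform permutation. Such networks shuffle obliviously: the wiring is public, and the destination of a card depends only on the coins along its path. They are used in oblivious memory, small-domain encryption and parallel sampling (Czumaj, 2015; Alekseev et al., 2025; Mironov, 2026).

**Motivation: mixing vs. counting.** Czumaj (2015) achieved depth $O(\log^2N)$ and conjectured that $O(\log N)$ is possible. That order was reached in 2026. The best published bounds we know, due to Mironov (2026), are $32e\ln N+O(1)\approx60\log_2N$ layers and $2N\ln N+O(N)\approx1.39\,N\log_2N$ switches. In the other direction, a layer uses at most $N/2$ coins, so the depth must exceed
$$\tau_N:=2\log_2(N/e).$$
It is not evident that this bound can be approached. Independently placed switches miss the corresponding size bound by a constant factor (Mironov, 2026). Even the Beneš network, whose switches are set deliberately, is deeper than $\lceil\tau_N\rceil$.

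**Contributions.** We close this gap. For every fixed error and all large $N$, the minimum depth lies between $\lceil\tau_N\rceil$ and $\lceil\tau_N+o(1)\rceil$, and the minimum size is $\log_2N!+o(N)$ (Theorem 6.1). Our networks begin with slightly more than $\log_2N$ rounds of the Thorp shuffle and continue with random matchings.

We also analyze Czumaj's model, in which every layer is a random matching. There, $\lceil2\log_2(N/\varepsilon)\rceil$ layers give expected error at most $\varepsilon$. At depth $\lceil\tau_N\rceil$, however, the expected error exceeds $0.3$ (Theorem 5.2).

Our starting point is the method of Giapitzakis et al. (2025), developed for Statistical Query lower bounds. They mask transpositions by fair coins, feed one random word to two of the resulting semiautomata, and diagonalize the coupled walk by Schur's lemma. We exchange the roles of word and mask: the word becomes the wiring, and the mask becomes the randomness of the shuffle. They need agreement on a single state, which one representation controls. We need agreement on all $N$ states, to which every representation contributes. To locate the exact layer, we can lose only a factor $e^{o(N)}$ in a probability of order $1/N!$.

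**Organization.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 derives the agreement formula. Section 5 presents the construction, and Section 6 deduces the main theorem. Outlined proofs are given in full in the appendices.

## 2 Related work

### 2.1 Switching networks

For $N=2^d$, the network of Beneš (1965) realizes every permutation in depth $2d-1$, and Waksman (1968) reduced its size to $Nd-N+1$. These results concern chosen switch settings.

For random settings, Czumaj (2015) proved that $O(\log N)$ random perfect matchings mix any prescribed fixed fraction of the cards. His network for the full deck is a separate construction. OpenAI (2026) proved that the shuffle of Thorp (1973) mixes $2^d$ cards in $1600d$ rounds. Anari (2026) showed that $O(N\log N)$ independently placed switches give pointwise near-uniformity. Mironov (2026) located the total variation threshold of that model at $2N\ln N+O(N)$, and obtained his depth bound by parallelizing it.

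### 2.2 Related two-copy arguments

Comparing two runs on a common wiring is not new. Anari (2026) and Mironov (2026) do so for single random switches, which leads to the random transposition walk of Diaconis and Shahshahani (1981). Mathur and Kerenidis (2026) do so for random matchings acting on subsets, where only two-row partitions occur. Theorem 4.1 is the same identity with an arbitrary initial distribution. What we add is its sharp evaluation over all partitions, and a prefix that suppresses the surviving terms while wasting only $o(N)$ coins.

We borrow several smaller ideas. The test statistic in Theorem 5.2(c) is Mironov's. Counting the switches visited by several Thorp trajectories appears in Jiang (2026). Grouping characters by their first row and expressing the sums through fixed points follows Teyssier (2020). The random exposure in Appendix C is in the spirit of Radhakrishnan (1997).

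## 3 Notation and preliminaries

Asymptotic notation refers to $N\to\infty$. We put $m=\lfloor N/2\rfloor$, write $(x)_k$ for the falling factorial, and write $\operatorname{fix}(g)$ for the number of fixed points of $g$. Matrix norms are Hilbert–Schmidt norms.

### 3.1 Representation theory

For a partition $\lambda$, let $(\rho_\lambda,V_\lambda)$ be the corresponding irreducible orthogonal representation, with dimension $d_\lambda$ and character $\chi_\lambda$. The *level* of $\lambda\vdash N$ is $N-\lambda_1$. We write $\mathrm{std}=(N-1,1)$ and $\hat\mu(\lambda)=\sum_g\mu(g)\rho_\lambda(g)$. Besides Schur's lemma and the Plancherel formula, we use the following standard facts (Fulton and Harris, 1991; Sagan, 2001).

- **(R1)** For $\lambda\vdash n$, the dimension $d_\lambda$ is $n!$ divided by the product of the hook lengths.
- **(R2)** Every constituent of the restriction of $V_\lambda$ to a smaller symmetric group has its diagram contained in $\lambda$.
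- **(R3)** For $\gamma\vdash n$ with $n\ge2$, the character ratio of a transposition is
$$r(\gamma)=\frac{\sum_i\gamma_i(\gamma_i-2i+1)}{n(n-1)}\le\frac{\gamma_1}{n}.$$
- **(R4)** Suppose $\lambda=(\alpha,\beta)$ is cut between two rows, with $\beta\vdash k$. Then $V_\lambda$ occurs in $I_{\alpha,\beta}=\operatorname{Ind}_{S_{N-k}\times S_k}^{S_N}(V_\alpha\otimes V_\beta)$. This representation has dimension $\binom Nkd_\alpha d_\beta$. Its character at $g$ is $\sum_X\chi_\alpha(g|_{X^c})\chi_\beta(g|_X)$, summed over the $g$-invariant $k$-sets $X$.
- **(R5)** For $N\ge2k$, Young's rule gives
$$(\operatorname{fix}g)_k=\sum_{i=0}^k\binom ki\sum_{\beta\vdash i}d_\beta\,\chi_{(N-i,\beta)}(g).$$

### 3.2 Switching networks

A *layer* is a set of disjoint transpositions of $[N]$, called *switches*. It is *full* if it has $m$ switches. A *network* is a sequence of layers. Its *depth* is the number of layers and its *size* is the number of switches. A *mask* keeps each switch or replaces it by the identity, and the *output* is the resulting product.

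Let $\mu$ be the law of the output under a uniform mask, and let $U$ be uniform on $S_N$. The *error* of the network is $\Delta=\|\mu-U\|_{\mathrm{TV}}$. We denote by $\operatorname{depth}_\varepsilon(N)$ and $\operatorname{size}_\varepsilon(N)$ the least depth and size of a network with error at most $\varepsilon$. By Cauchy–Schwarz,
$$\|\mu-U\|_{\mathrm{TV}}\le\tfrac12\sqrt{\mathcal E(\mu)},\qquad\text{where}\quad\mathcal E(\mu):=N!\sum_g\mu(g)^2-1.\tag{1}$$

## 4 The shuffling problem and random walk connections

### 4.1 Modeling masks as semiautomata

Take the wires as states and the switches as letters. A mask defines a semiautomaton in which each letter acts as its transposition or as the identity, as in the shuffle families of Giapitzakis et al. (2025). The network is the word that lists its switches in order. Then $\sum_g\mu(g)^2$ is the probability that two independent semiautomata, after reading this word, agree from every initial state.

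### 4.2 Modeling pairs of masks as random walks

We let the walk start from a distribution $\nu$ on $S_N$, called the *prefix*. Draw $\pi,\pi'$ independently from $\nu$, put $g=\pi'^{-1}\pi$, and define
$$F_k=\mathbb E(\operatorname{fix}g)_k,\qquad G_k=\sum_{\beta\vdash k}d_\beta\,\mathbb E\chi_{(N-k,\beta)}(g),\qquad w_\lambda=d_\lambda\,\mathbb E\chi_\lambda(g).$$
Thus $F_k$ is the expected number of ordered $k$-tuples of distinct states on which the copies agree. Since $\mathbb E\chi_\lambda(g)=\|\hat\nu(\lambda)\|^2$, the Plancherel formula and (R5) give
$$0\le w_\lambda\le d_\lambda^2,\qquad\sum_\lambda w_\lambda=F_N,\qquad F_k=\sum_{i=0}^k\binom kiG_i\quad(N\ge2k).\tag{2}$$

Let $\phi_\lambda(j)$ be the dimension of the subspace of $V_\lambda$ fixed by $j$ given disjoint transpositions, divided by $d_\lambda$. We abbreviate $\phi_\lambda=\phi_\lambda(m)$.

**Theorem 4.1 (Agreement on all states).** *Follow $\nu$ by independent, uniformly random layers with $j_1,\dots,j_t$ switches. Let $\mu$ be the output law given these layers. Then*
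$$\mathbb E\,\mathcal E(\mu)=\sum_{\lambda\ne(N)}w_\lambda\prod_{i=1}^t\phi_\lambda(j_i).\tag{3}$$

*Proof.* Averaging $\rho_\lambda$ over the masks of layer $i$ gives the orthogonal projection $P_i$ onto the vectors fixed by its switches. Hence $\hat\mu(\lambda)=P_t\cdots P_1\hat\nu(\lambda)$. The law of a layer is invariant under conjugation, so Schur's lemma gives $\mathbb EP_i=\phi_\lambda(j_i)I$. For any fixed matrix $A$,
$$\mathbb E\|P_iA\|^2=\mathbb E\operatorname{Tr}(A^\top P_iA)=\phi_\lambda(j_i)\|A\|^2.$$
Apply this to one layer at a time, and use $\mathcal E(\mu)=\sum_{\lambda\ne(N)}d_\lambda\|\hat\mu(\lambda)\|^2$. ∎

## 5 Randomized construction of the network

We first isolate the properties required of a prefix. The parameter $s$ plays the role of its depth.

**Definition 5.1 (Admissible prefix).** A sequence of prefixes $\nu=\nu_N$, with integers $0\le s\le\log_2N+O(1)$, is *admissible* if, for some constant $C\ge1$ and all large $N$:

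- **(A1)** $F_k\le\big(CN2^{-s}\min\{\sqrt k,\,2^{s/2}\}\big)^k$ for $1\le k\le N$.
- **(A2)** $F_N\le N!\,2^{-ms+o(N)}$.

**Definition 5.2 (Random completion).** Write $M=mT+j$ with $0\le j<m$. The *random completion of $\nu$ to size $M$* appends $t=T-s$ full layers and, if $j>0$, one layer with $j$ switches. These layers are independent and uniform. We put $\sigma=N2^{-T/2}$.

The next theorem says that once $M$ passes the counting bound, only bounded levels matter in (3).

**Theorem 5.1.** *Fix $\delta>0$. Let $\mu$ be the output law of the random completion of an admissible prefix to size $M$, where*
$$\log_2N!+\delta N\le M\le3m\log_2N.$$
*Suppose that a bounded sequence $\kappa=\kappa_N\ge0$ satisfies $(N2^{-t})^kG_k=\kappa^k+o(1)$ for each fixed $k\ge1$. Then*
$$\mathbb E\,\mathcal E(\mu)\le e^\kappa-1+o(1),$$
*with equality when $j=0$.*

*Proof outline.* If $\lambda$ has no long rows, each switch nearly halves its term in (3), and (A2) shows that these terms sum to $o(1)$. If the long rows hold a fraction $x$ of the boxes, each switch contributes a factor of about $(1+x^2)/2$ at most. This suffices because $1+x^2<2^x$ on $(0,1)$. A fixed level $k$ contributes about $\kappa^k/k!$. See Appendices A and B.

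The empty prefix gives Czumaj's model.

**Theorem 5.2 (Randomly wired networks).** *Consider $T$ independent uniform full layers, and let $\sigma=N2^{-T/2}$.*

*(a) If $\tau_N+\delta\le T\le3\log_2N$ for a fixed $\delta>0$, then $\mathbb E\,\mathcal E(\mu)=e^{\sigma^2}-1+o(1)$.*

*(b) For all large $N$ and every $T\ge2\log_2N$, we have $\mathbb E\,\mathcal E(\mu)\le2\sigma^2$ and $\mathbb E\Delta\le\sigma$.*

*(c) If $T\le3\log_2N$, then $\mathbb E\Delta\ge(1-o(1))\,\sigma^2/(4+2\sigma^2)$.*

The proof is in Appendix D. At $T=\lceil\tau_N\rceil$ we have $\sigma^2\ge e^2/2$, so part (c) gives expected error above $0.3$. The cause is a small bias in the destination of each card, accumulated over the deck. The Thorp shuffle removes this bias much faster than random layers do.

**Definition 5.3 (The Thorp prefix).** Fix an integer $u\ge5$, and let
$$n=2\lceil N/2\rceil,\qquad\ell=\lfloor\log_2n\rfloor,\qquad s=\ell+u.$$
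The positions are the elements of $\mathbb Z_n$. In each of $s$ rounds, and for each $0\le x<n/2$, a switch sends the cards at $x$ and $x+n/2$ to $2x$ and $2x+1$, in an order chosen by a fair coin. If $N$ is odd, position $0$ holds a dummy card, and its switch is *frozen* in every round so that the dummy stays there. All other switches are *free*.

On the $N$ real positions, a round is a full layer followed by a fixed permutation. Moving the fixed permutations to the end and discarding them gives a network of $s$ full layers. This multiplies the output on the left by a constant, and so does not change $\pi'^{-1}\pi$.

**Lemma 5.1.** *There is an event of probability $1-o(1)$ such that the law $\nu$ of the Thorp prefix, conditioned on this event, is admissible. Moreover, there is a sequence $0\le\eta\le(N2^{-s})^2$ such that $G_k=\eta^k+o(1)$ for each fixed $k\ge1$.*

*Proof outline.* The number of paths between two positions takes at most two consecutive values, both at most $2^u$. Counting paths then yields (A1) and the formula for $G_k$. For (A2), we reveal the trajectories of a vanishing fraction of the cards. These block nearly all alternative routes of the other cards, so the output determines the mask up to $o(N)$ bits. See Appendix C.

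## 6 Optimal depth and size

### 6.1 The general lower bound

A network of size $M$ has at most $2^M$ outputs, so
$$\Delta\ge1-2^M/N!.\tag{4}$$
If its depth is at most $\tau_N$, then $2^M\le(N/e)^N$, and Stirling's formula gives
$$\Delta\ge1-(2\pi N)^{-1/2}.\tag{5}$$

### 6.2 Networks that meet the bound

**Theorem 6.1.** *Fix $\varepsilon\in(0,1)$. For all large $N$,*
$$\big\lceil2\log_2(N/e)\big\rceil\le\operatorname{depth}_\varepsilon(N)\le\big\lceil2\log_2(N/e)+o(1)\big\rceil,$$
$$\operatorname{size}_\varepsilon(N)=\log_2N!+o(N),$$
*and a single network attains both upper bounds. In particular, $\operatorname{depth}_\varepsilon(N)=\lceil2\log_2(N/e)\rceil$ outside a set of integers of density zero, and*
$$\operatorname{depth}_\varepsilon(2^d)=2d-2\quad\text{for all large }d.$$

*Proof.* The lower bounds follow from (4) and (5).

Fix $\delta>0$ and an integer $u\ge5$ with $2^{2-u/2}<\varepsilon$. Complete the Thorp prefix randomly to size $M=\lceil\log_2N!+\delta N\rceil$. The depth is $\lceil M/m\rceil=\lceil\tau_N+2\delta+o(1)\rceil$.

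Since $T\ge\tau_N-1$, we have $\sigma^2\le2e^2<16$. Also $2^{-u-1}\le N2^{-s}\le2^{1-u}$, so $N2^{-t}=\sigma^2/(N2^{-s})$ is bounded. By Lemma 5.1, Theorem 5.1 applies to the conditioned prefix with
$$\kappa=\eta N2^{-t}\le N2^{-s}\sigma^2\le2^{5-u}\le1.$$
Removing the conditioning changes the output law by $o(1)$ in total variation. By (1), Jensen's inequality and $e^\kappa-1\le2\kappa$,
$$\mathbb E\Delta\le\tfrac12\sqrt{2^{6-u}}+o(1)=2^{2-u/2}+o(1).$$
Hence, for large $N$, some completion has error at most $\varepsilon$. As $\delta>0$ was arbitrary, both upper bounds follow.

For each $\delta>0$ and large $N$, the two depth bounds can differ only if $[\tau_N,\tau_N+\delta)$ contains an integer $i$. This means $e2^{(i-\delta)/2}<N\le e2^{i/2}$, and such $N$ have upper density $O(\delta)$. Finally, $\tau_{2^d}=2d-2.885\ldots$, so both bounds equal $2d-2$ for large $d$. ∎

**Remark 6.1.** A network with error $\varepsilon$ realizes at least a $1-\varepsilon$ fraction of all permutations. For $N=2^d$, almost all permutations can therefore be routed by one network that has one layer fewer than Beneš's and about $0.44N$ fewer switches than Waksman's.

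## 7 Conclusion and future work

Counting coin outcomes gives the correct depth of a shuffling network for almost every $N$, and is off by at most one layer for the remaining large $N$. Three questions remain open here.

1. **Realizing every permutation.** Our networks may miss a small fraction of $S_N$. Do $\log_2N!+o(N)$ switches suffice to realize all of it?
2. **Explicit wiring.** About half of our layers are chosen at random. Can a deterministic construction reach the same depth?
3. **The error of random wiring.** Theorem 5.2(a) is consistent with a log-normal likelihood ratio. We conjecture, without proof, that for $\sigma<e$ the error approaches $2\Phi(\sigma/2)-1$, where $\Phi$ is the standard normal distribution function.

## References

- Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.
- N. Anari. Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time. arXiv:2605.29566, 2026.
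- V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
- A. Czumaj. Random permutations using switching networks. *STOC*, 2015.
- P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.
- W. Fulton, J. Harris. *Representation Theory: A First Course*. Springer, 1991.
- G. Giapitzakis, K. Fountoulakis, E. Nichani, J. D. Lee. On the Statistical Query complexity of learning semiautomata: a random walk approach. arXiv, October 2025.
- Y. Jiang. A subquadratic upper bound for the mixing time of the Thorp shuffle. arXiv:2610.18884, 2026.
- N. Mathur, I. Kerenidis. Logarithmic-depth fermion sampling: anticoncentration and average-case hardness. arXiv:2609.40100, 2026.
- I. Mironov. Mixing time of the random-pair Monte shuffle. arXiv:2611.03959, 2026.
- OpenAI. Optimal-order mixing of the Thorp shuffle. Preprint, github.com/openai/math, 2026.
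- J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 1997.
- B. E. Sagan. *The Symmetric Group*, 2nd ed. Springer, 2001.
- L. Teyssier. Limit profile for random transpositions. *Ann. Probab.* 48, 2020.
- E. O. Thorp. Nonrandom shuffling with applications to the game of Faro. *J. Amer. Statist. Assoc.* 68, 1973.
- A. Waksman. A permutation network. *J. ACM* 15, 1968.

## Appendix A. Estimates for a single layer

Given a layer and a set $X\subseteq[N]$, let $q(X)$ count the switches with both wires in $X$. Let $\operatorname{cut}(X)$ count those with exactly one wire in $X$. A uniform $k$-set contains $i$ prescribed wires with probability at most $(k/N)^i$. Expanding a product over the switches therefore gives, for a layer with $j$ switches and $z\ge0$,
$$\mathbb E(1+z)^{q(X)}\le\big(1+zk^2/N^2\big)^j.\tag{6}$$

**Lemma A.1.** *If $\beta\vdash k\le N$ and $2j\le k$, then*
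$$\phi_\beta(j)\le\prod_{i=0}^{j-1}\frac12\Big(1+\frac{\beta_1}{k-2i}\Big)\le2^{-j}N^{\beta_1}.$$

*Proof.* The subspace fixed by the first $i$ transpositions is a representation of the symmetric group on the other $k-2i$ points. By (R2), each of its constituents $\gamma$ has $\gamma_1\le\beta_1$. The next transposition fixes a fraction $(1+r(\gamma))/2$ of the dimension of $V_\gamma$, so (R3) gives the first inequality. The second follows from $\sum_{i=2}^N1/i\le\ln N$. ∎

**Lemma A.2.** *Let $\lambda=(\alpha,\beta)$, where $\alpha$ has $p$ rows and $\beta\vdash k$ has column lengths $\beta'_c$. Put $Q=\binom Nkd_\alpha d_\beta/d_\lambda\ge1$, and let $X$ be a uniform $k$-set. Then*
$$\ln Q\le\sum_{i=1}^p\sum_{c=1}^{\lambda_i}\frac{\beta'_c}{\lambda_i-c+1}\le\sum_{i=1}^p\frac{k\ln(eN)}{\lambda_i}.\tag{7}$$
*For a layer with $j$ switches, put $\Psi=\mathbb E\big[2^{-\operatorname{cut}(X)}\phi_\alpha(q(X^c))\,\phi_\beta(q(X))\big]$. Then*
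$$\Psi-(Q-1)\le\phi_\lambda(j)\le Q\Psi.\tag{8}$$
*Finally, for fixed $\alpha$ and any prefix, summing over the $\beta\vdash k$ for which $(\alpha,\beta)$ is a partition gives*
$$\sum_\beta w_{(\alpha,\beta)}\le\binom Nkd_\alpha^2F_k.\tag{9}$$

*Proof.* Boxes of $\beta$ have the same hook lengths in $\beta$ and in $\lambda$. A box $(i,c)$ of $\alpha$ has hook length at least $\lambda_i-c+1$ in $\alpha$, and this length grows by $\beta'_c$ in $\lambda$. Thus (R1) gives the first inequality in (7). The second is Chebyshev's sum inequality: $\beta'_c$ is nonincreasing in $c$ and sums to $k$, while $1/(\lambda_i-c+1)$ is increasing and sums to at most $\ln(eN)$.

Next, average the character in (R4) over the masks of the layer. A set $X$ is invariant exactly when all switches crossing it are inactive. The remaining switches act independently on $X$ and $X^c$. Hence the fixed subspace of $I_{\alpha,\beta}$ has dimension $Qd_\lambda\Psi$. The invariant complement of $V_\lambda$ in $I_{\alpha,\beta}$ has dimension $(Q-1)d_\lambda$, and (8) follows.

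Every irreducible character has nonnegative expectation at $g=\pi'^{-1}\pi$. Therefore
$$w_{(\alpha,\beta)}\le\binom Nkd_\alpha d_\beta\,\mathbb E\chi_{I_{\alpha,\beta}}(g).$$
Sum the right side over all $\beta\vdash k$, which only adds nonnegative terms. The sum $\sum_\beta d_\beta\chi_\beta(g|_X)$ equals $k!$ if $g$ fixes $X$ pointwise, and vanishes otherwise. Together with $|\chi_\alpha|\le d_\alpha$, this proves (9). ∎

Call a row of $\lambda\vdash N$ *long* if its length exceeds $N/\ln^3N$. There are at most $\ln^3N$ long rows. Let $x(\lambda)$ be the fraction of the boxes that lie in long rows, and set $c_0=10^{-6}$.

**Lemma A.3.** *The following hold for large $N$.*

*(a) If $\lambda=(N-k,\beta)$ with $1\le k\le N/100$, then $\phi_\lambda\le2^{-k}e^{5k^2/N}$. For fixed $k$,*
$$\phi_\lambda=2^{-k}(1+O(1/N)),\qquad d_\lambda=\binom Nkd_\beta\,(1+O(1/N)).$$

*(b) If $\lambda$ has level greater than $N/100$, then $\phi_\lambda\le e^{-2c_0N}$.*

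*(c) For every $\lambda\vdash N$ and $j\le m$,*
$$\phi_\lambda(j)\le e^{2N/\ln^2N}\Big(\frac{1+x(\lambda)^2}2\Big)^j.$$

*Proof.* (a) Cut below the first row. Only columns $c\le k$ contribute to (7), so $Q\le e^{2k/N}$. Let $J$ indicate that $X$ contains the unmatched wire, with $J=0$ for even $N$. Then $\operatorname{cut}(X)=k-2q(X)-J$. Expanding as in (6),
$$\Psi\le2^{-k}\,\mathbb E\big[4^{q(X)}2^J\big]\le2^{-k}(1+3k^2/N^2)^m(1+k/N).$$
With (8), this gives the upper bound. For fixed $k$, we have $Q=1+O(1/N)$ and $\Psi\ge2^{-k}\,\mathbb P(q(X)=0)=2^{-k}(1-O(1/N))$. Both asymptotic formulas follow.

(b) Apply Lemma A.1 to $\lambda$ with $j=\lceil N/400\rceil$. Each factor is at most $\frac12(1+0.99/0.995)\le1-1/400$. Hence $\phi_\lambda\le\phi_\lambda(j)\le e^{-N/160000}$.

(c) Let $\alpha$ consist of the long rows, possibly none. By (7), $\ln Q\le\ln^6N\cdot\ln(eN)\le N/\ln^2N$. Bound $\phi_\alpha$ by $1$ and $\phi_\beta$ by Lemma A.1. Since $\operatorname{cut}(X)+q(X)=j-q(X^c)$,
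$$\Psi\le e^{N/\ln^2N}\,2^{-j}\,\mathbb E\,2^{q(X^c)}.$$
Apply (6) to $X^c$, and then (8). ∎

## Appendix B. Proof of Theorem 5.1

The assumptions give $\tau_N-1\le T\le3\log_2N$. Hence $\sigma\le4$ and, for large $N$,
$$\ln N\le t\le5\ln N.$$
Let $Z_k$ be the contribution of level $k$ to (3). Except in Step 2, we bound the factor from the partial layer by $1$.

**Step 1: levels $1\le k\le N/100$.** By (9), (A1) and Lemma A.3(a),
$$Z_k\le\binom Nk\big(CN2^{-s}\sqrt k\big)^k\,2^{-kt}e^{5tk^2/N}\le\big(eC\sigma^2k^{-1/2}N^{25k/N}\big)^k.$$
In this range,
$$N^{25k/N}=k^{25k/N}(N/k)^{25k/N}\le k^{1/4}e^{25/e}.$$
So there is a constant $C'$ with
$$Z_k\le(C'k^{-1/4})^k.\tag{10}$$

For fixed $k$, the asymptotic formulas of Lemma A.3(a) and $t=O(\ln N)$ give
$$Z_k\le(1+o(1))\frac{(N2^{-t})^k}{k!}G_k=\frac{\kappa^k}{k!}+o(1),$$
with equality if $j=0$. The bound (10) is summable and independent of $N$, and $\kappa$ is bounded. These levels therefore contribute at most $e^\kappa-1+o(1)$, with equality if $j=0$.

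It remains to show that the levels above $N/100$ contribute $o(1)$. We divide their partitions into three classes according to $x=x(\lambda)$.

**Step 2: $x\le\ln^{-2/3}N$.** Apply Lemma A.3(c) to every appended layer, including the partial one. There are $O(\ln N)$ layers and $M-ms=O(N\ln N)$ switches. The product in (3) is thus at most
$$2^{-(M-ms)}\exp\big(O(N/\ln N)+O(x^2N\ln N)\big)=2^{-(M-ms)+o(N)}.$$
By (2) and (A2), this class contributes at most
$$F_N\,2^{-(M-ms)+o(N)}\le N!\,2^{-M+o(N)}\le2^{-\delta N+o(N)}.$$

**Step 3: $\ln^{-2/3}N<x\le1-c_0$.** Fix $a=xN$. A standard tableau is determined by the row of each entry. Summing over the $\alpha\vdash a$ with at most $\ln^3N$ rows therefore gives
$$\sum_\alpha d_\alpha^2\le\Big(\sum_\alpha d_\alpha\Big)^2\le(\ln N)^{6a}.\tag{11}$$
By (9) and (A1), the partitions with this value of $a$ have total weight at most
$$2^N(\ln N)^{6a}\big(CN2^{-s/2}\big)^{N-a}.$$

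Put $\psi(x)=x-\log_2(1+x^2)$. The function $2^x-1-x^2$ is strictly concave on $[0,1]$ and vanishes at both ends, so $\psi>0$ on $(0,1)$. Also $\psi(x)/x\to1$ as $x\to0$. Hence $\psi(x)\ge c_1x$ on $[0,1-c_0]$ for some constant $c_1>0$.

Since $(1+x^2)/2=2^{-(1-x)-\psi(x)}$, Lemma A.3(c) gives
$$\phi_\lambda^t\le e^{o(N)}\,2^{-(N-a)t/2}\,2^{-c_1at/2}.$$
Multiply this by the total weight and use $N2^{-(s+t)/2}=\sigma\le4$. The contribution of this value of $a$ is at most
$$\exp\big(O(N)+6a\ln\ln N-\Omega(a\ln N)\big).$$
This is at most $e^{-N}$ for large $N$, because $a\ln N\ge N\ln^{1/3}N$. There are at most $N$ values of $a$.

**Step 4: $x>1-c_0$.** By (2), (R4) and (11), the total weight of this class is at most
$$\sum_{a>(1-c_0)N}\binom Na^2(\ln N)^{6a}(N-a)!\le N^{(c_0+o(1))N}.$$
Lemma A.3(b) gives $\phi_\lambda^t\le N^{-2c_0N}$. This class also contributes $o(1)$. ∎

## Appendix C. Proof of Lemma 5.1

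Put $K=2^u$. Implied constants may depend on $u$. Round $h$ leads from time $h-1$ to time $h$. A *path* is a sequence in $\mathbb Z_n$ with $x_h=2x_{h-1}+b_h$ and $b_h\in\{0,1\}$. After $h$ rounds, its endpoint is $2^hx_0+v$, where $v\in[0,2^h)$ has binary digits $b_1,\dots,b_h$. This has three consequences.

- **(P1)** If $h\le\ell$, at most one path of $h$ rounds joins two given positions.
- **(P2)** The number of paths of $s$ rounds joining two given positions is $\lfloor2^s/n\rfloor$ or $\lceil2^s/n\rceil$. In particular, it is at most $K$.
- **(P3)** For large $N$, two paths of $s$ rounds that never occupy the same position at the same time share at most two switches.

To see (P3), suppose the paths share switches in rounds $h<h'$. Each input of a switch leads to both of its outputs. So two different paths join one position at time $h-1$ to one position at time $h'$, and (P1) forces $h'-h\ge\ell$. Three shared switches would require $s>2\ell$.

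In particular, a path that avoids the dummy uses at most two frozen switches. Let $\omega$ be the mask, $\pi$ the output, and $\Gamma_x$ the path of the card starting at $x$. Steps 1–3 concern the unconditioned prefix.

**Step 1: the bound (A1).** Fix an ordered $k$-tuple of distinct cards. A feasible system of paths for them has probability $2^{-v}$, where $v$ is the number of free switches it visits. By (P2), at most $K^k$ systems have given endpoints. By Cauchy–Schwarz, two copies agree on the tuple with probability at most
$$K^k\sum_{\text{systems}}\mathbb P(\text{system})^2=K^k\,\mathbb E\,2^{-v}.$$
Let $q_h$ count the switches of round $h$ that receive two of the $k$ cards. Then $v\ge ks-2k-\sum_hq_h$.

Now choose the tuple uniformly. For each fixed mask, it occupies a uniform $k$-set at every time. Hence each $q_h$ has the law of $q(X)$ for a full layer. Convexity gives $2^{\sum_hq_h}\le\frac1s\sum_h2^{sq_h}$, and therefore
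$$F_k\le(4KN2^{-s})^k\,\mathbb E\,2^{sq(X)}.$$
Since $q(X)\le k/2$, the last expectation is at most $2^{sk/2}$. Since $2^s\le2KN$, it is also at most
$$\sum_{i\le k/2}2^{si}\,\mathbb E\binom{q(X)}i\le\sum_{i\le k/2}(2KN)^i\binom mi\Big(\frac kN\Big)^{2i}\le\sum_{i\le k/2}\frac{(Kk^2)^i}{i!}\le(Kk)^{k/2}e^k.$$
These two bounds give (A1).

**Step 2: fixed moments.** A *loop* is an ordered pair of paths of $s$ rounds with the same start and the same end. By (P2), the number of paths between a uniform pair of positions has mean $2^s/n$ and variance at most $1/4$. The number of loops is therefore $4^s(1+\eta)$, where
$$0\le\eta\le n^24^{-s-1}\le(N2^{-s})^2.$$

Fix $k$. Then $F_k$ is a sum over $k$-tuples of loops. The weight of a tuple is the probability that $k$ distinct real cards follow its first paths in one copy and its second paths in the other. By (P3), every weight is $O_k(4^{-ks})$.

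Call a tuple *clean* if none of its paths uses a frozen switch and, within each copy, no two paths share a switch. A clean tuple has weight exactly $4^{-ks}$.

Each switch lies on $2^{s+1}$ paths, and so meets at most $2^{s+2}K$ loops. There are at least $n2^s$ loops. Thus a uniform loop meets a given set of $O(s)$ switches with probability $O(s/N)$. It follows that all but an $O_k(s/N)$ fraction of the tuples are clean, and
$$F_k=(1+\eta)^k+o(1).\tag{12}$$

**Step 3: the output almost determines the mask.** Let $R$ contain each real card independently with probability $\xi=\ell^{-1/2}$, independently of $\omega$. The paths of all cards determine $\omega$. With entropies in bits,
$$H(\omega\mid\pi)\le H(\Gamma_R\mid\pi,R)+\sum_xH(\Gamma_x\mid\pi,R,\Gamma_R).\tag{13}$$
By (P2), the first term is at most $\xi Nu$.

Call a path from $x$ to $\pi(x)$ a *candidate* if it never occupies the same position at the same time as the dummy or a card of $R\setminus\{x\}$. The set of candidates is determined by $(\pi,R,\Gamma_R)$ and contains $\Gamma_x$. We have $\log_2b\le b-1$ for every positive integer $b$. So the term for $x$ in (13) is at most the expected number of candidates other than $\Gamma_x$.

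Condition on $\Gamma_x$, which fixes exactly the coins along that path. Let $\gamma$ be one of the fewer than $K$ other paths with the same endpoints. We may assume that it avoids the dummy. Let $i+1$ be the first time at which $\gamma$ and $\Gamma_x$ differ. By (P1), they differ at all of the times $i+1,\dots,i+\ell$.

They also use different switches in rounds $i+2,\dots,i+\ell$. Otherwise both could be continued to a common position by time $i+\ell$, contradicting (P1). In these rounds, $\gamma$ therefore passes at least $\ell-3$ free switches whose coins are still independent and fair.

Consider the cards that occupy $\gamma$ at the times $i+1,\dots,i+\ell$. None of them is $x$. At each of the free switches just identified, the occupant changes for exactly one value of the coin. By (P1), a card that leaves $\gamma$ cannot return to it during this interval. The number of distinct occupants thus dominates a $\operatorname{Bin}(\ell-3,\frac12)$ variable.

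For $\gamma$ to be a candidate, all these occupants must lie outside $R$. This has probability at most $(1-\xi/2)^{\ell-3}$. Consequently,
$$H(\omega\mid\pi)\le\xi Nu+NK(1-\xi/2)^{\ell-3}=O(N\ell^{-1/2}).$$

**Step 4: conditioning.** Let $b(\pi)$ be the number of masks with output $\pi$. The mask is uniform, so $H(\omega\mid\pi)=\mathbb E\log_2b(\pi)$. By Markov's inequality, the event
$$\mathcal G=\{\log_2b(\pi)\le N\ell^{-1/4}\}$$
has probability $1-o(1)$. Let $\nu$ be the law of $\pi$ given $\mathcal G$. For large $N$,
$$F_N(\nu)=N!\sum_g\nu(g)^2\le N!\max_g\nu(g)\le2\,N!\,2^{-ms+N\ell^{-1/4}},$$
which is (A2). Conditioning both copies multiplies each $F_k$ by at most $4$, so (A1) persists with a larger constant.

By (12), every fixed moment of $\operatorname{fix}(\pi'^{-1}\pi)$ is bounded. Cauchy–Schwarz then shows that conditioning on an event of probability $1-o(1)$ changes each fixed $F_k$ by $o(1)$. Thus (12) also holds for $\nu$. Inverting the last identity in (2) gives $G_k=\eta^k+o(1)$. ∎

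## Appendix D. Proof of Theorem 5.2

**(a)** Take $\nu$ to be the point mass at the identity, with $s=0$. Then $F_k=(N)_k$, so $\nu$ is admissible. By Lemma A.3(a), $G_k=(1+o(1))N^k$ for fixed $k$. For large $N$ we have $M=mT\ge\log_2N!+\delta N/3$. Theorem 5.1 applies with $\kappa=\sigma^2$ and $j=0$.

**(b)** At $T=\lceil2\log_2N\rceil$ we have $\frac12<\sigma^2\le1$. Part (a) then gives $\mathbb E\,\mathcal E(\mu)\le(e-1)\sigma^2+o(1)\le2\sigma^2$.

A full layer has $N-m$ orbits on $[N]$, so $\phi_{\mathrm{std}}=(N-m-1)/(N-1)\le\frac12$. By Lemma A.3(a) and (b), every other nontrivial $\lambda$ also has $\phi_\lambda\le\frac12$. Each further layer therefore at least halves (3), while it exactly halves $\sigma^2$. The bound on $\mathbb E\Delta$ follows from (1).

**(c)** Write $\rho=\rho_{\mathrm{std}}$ and $A=\hat\mu(\mathrm{std})=P_T\cdots P_1$, and define
$$Y(g)=(N-1)\operatorname{Tr}\big(\rho(g)^{-1}A\big).$$
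Under $U$, Schur orthogonality shows that $Y$ has mean $0$ and second moment $(N-1)\|A\|^2$. Under $\mu$, its mean is $(N-1)\|A\|^2$. The average of this quantity over the wiring is $(N-1)^2\phi_{\mathrm{std}}^T=(1+o(1))\sigma^2$.

It remains to compute the second moment under $\mu$. Let $g_i$ be the output of the first $i$ layers, and put $P_i'=\rho(g_{i-1})^{-1}P_i\,\rho(g_{i-1})$. The projection $P_i$ absorbs the switches of layer $i$, so $\rho(g_i)^{-1}P_i=P_i'\rho(g_{i-1})^{-1}$. Hence $\rho(g_T)^{-1}A=P_T'\cdots P_1'$. Each conjugated layer is uniform given the past, so the $P_i'$ have the same joint law as the $P_i$. Therefore
$$\mathbb E\,Y(g_T)^2=(N-1)^2\operatorname{Tr}\big(\mathbb E[P_1\otimes P_1]^{\,T}\big),$$
where the exponent $T$ is a matrix power.

In the standard representation, $P_1=\frac12(I+\rho(z))$, where $z$ is the product of all switches of the layer. We diagonalize as in Giapitzakis et al. (2025), using
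$$\mathrm{std}\otimes\mathrm{std}\simeq(N)\oplus\mathrm{std}\oplus(N-2,2)\oplus(N-2,1,1).$$
On the summand $\lambda$, the operator $\mathbb E[P_1\otimes P_1]$ is the scalar
$$\frac14\Big(1+\frac{2\chi_{\mathrm{std}}(z)}{N-1}+\frac{\chi_\lambda(z)}{d_\lambda}\Big).$$
The involution $z$ has $f\le1$ fixed points and $m$ two-cycles. Its characters on the three nontrivial summands are $f-1$, $\frac12f(f-3)+m$ and $\frac12(f-1)(f-2)-m$. All three character ratios are $O(1/N)$. So one eigenvalue is $\frac12+O(1/N)$, and the other $(N-1)^2-1$ are $\frac14+O(1/N)$. This gives
$$\mathbb E\,Y(g_T)^2=(1+o(1))(\sigma^2+\sigma^4).$$

Finally, by Cauchy–Schwarz,
$$\Big(\mathbb E\sum_g(\mu-U)(g)\,Y(g)\Big)^2\le2\,\mathbb E\Delta\cdot\mathbb E\sum_g(\mu+U)(g)\,Y(g)^2.$$
Substituting the moments above yields $\sigma^4\le(2+o(1))\,\mathbb E\Delta\,(2\sigma^2+\sigma^4)$, which is (c). ∎
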